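# Order barriers for a space-time interface-fitted method in one space dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the choice of polynomial degree $k$ and mesh can raise the convergence order of the space-time interface-fitted method for control problems with energy regularization. The spatial domain is an interval. We assume that the state and adjoint are piecewise $C^3$, and that at some time the interface accelerates while the gradient of one of them jumps. Over all quasi-uniform fitted triangulations with straight edges, the best order in the broken energy norm is $1$ for $k=1$, $2$ for $k=2$, $29/16$ for $k=3,4$, and $7/4$ for every $k\ge5$. Each order is attained on explicit meshes. The matching lower bounds hold on every such mesh, up to a factor $|\log h|^{1/2}$ when $k\ge3$. In particular, only quadratic elements can reach second order.

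## 1. Introduction

Let $\Omega=(0,1)$ and $Q=\Omega\times(0,T)$. A point $\gamma(t)$, with $\gamma\in C^3([0,T];\Omega)$, moves with velocity $v=\gamma'$. Its trajectory $\Gamma^*$ divides $Q$ into $Q_1=\{x<\gamma(t)\}$ and $Q_2=\{x>\gamma(t)\}$. With $\kappa=\kappa_i>0$ in $Q_i$, the state equation is
$$
u_t+vu_x-(\kappa u_x)_x=f\ \text{ in }Q,\qquad u=0\ \text{ for }x\in\{0,1\}\text{ and for }t=0. \tag{1.1}
$$
Let $W=L^2(0,T;H^1_0(\Omega))$, with $\|w\|_W^2=\int_Q\kappa w_x^2$. For $u_d\in L^2(Q)$ and $\eta>0$, the control problem reads
$$
\min_{f\in W'}\ \tfrac12\|u-u_d\|_{L^2(Q)}^2+\tfrac\eta2\|f\|_{W'}^2\quad\text{subject to (1.1)}. \tag{1.2}
$$

Nguyen, Hoang, Le, and Ta [11] discretize this problem with linear elements on space-time meshes that contain a polygon inscribed in $\Gamma^*$. They compare the discrete solution on each side of the polygon with a smooth extension of the exact one, and prove first-order convergence. Their stability argument works for any polynomial degree. We ask what order the method can reach when the degree and the mesh are free, but the edges remain straight.

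### 1.1. Relevant literature

The method of [11] combines Steinbach's space-time discretization [13], its version for energy regularization [9], and the fitted meshes of [12]. Its stability holds in a mesh-dependent norm, which can be much weaker than the natural one [14].

For elliptic problems, Strang and Berger [15] and Thomée [16] identified the energy error $h^{3/2}$ caused by replacing a curved boundary with a polygon. Li, Melenk, Wohlmuth, and Zou [10] quantified the effect of an interface mismatch on elements of higher degree. For moving interfaces, higher order is usually obtained with functions that follow the interface, as in [6]. Hardering, Praetorius, and Zavalani [7] explain a superconvergence of geometric errors that depends on the parity of the degree of the geometry. Here that degree is always one. We know of no earlier sharp orders for $k\ge2$ on the meshes of [11].

Three familiar ideas enter our arguments. Traces of parabolic energy solutions have a quarter of a time derivative [4]. The Galerkin first derivative misses certain oscillating splines, which can cost accuracy in hyperbolic problems [5]. Finite element functions with a small derivative in one direction are rigid on unaligned meshes, which causes locking in anisotropic diffusion [1].

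### 1.2. Contributions and outline

Assume that the state and adjoint are piecewise $C^3$, and that one of them has a gradient jump at a time when $\gamma''\ne0$. We prove that the energy error has the following exact orders.

| Quasi-uniform fitted meshes | $k=2$ | $k=3,4$ | $k\ge5$ |
|---|---|---|---|
| No nearly horizontal edge at the interface | $3/2$ | $3/2$ | $3/2$ |
| Uniform time layers | $2$ | $7/4$ | $7/4$ |
| **Best possible** | $\mathbf{2}$ | $\mathbf{29/16}$ | $\mathbf{7/4}$ |

In the last row, the upper and lower bounds for $k\ge3$ differ by $|\log h|^{1/2}$. All other entries are sharp up to constants. The lower bounds persist for piecewise $C^\infty$ solutions. In two space dimensions a curved interface already limits the order to $3/2$ (Remark 5.7).

The mechanism is as follows. Across the polygon, the error jumps by a row of parabolic arcs of height $h^2$. The heat equation spreads this oscillation over a distance $h^{1/2}$, which gives order $7/4$. Quadratic test functions do not detect its time derivative, so they let it spread farther at lower energy. For $k=3,4$, slightly corrugated time layers suppress the test functions that would detect it. For $k\ge5$, no mesh can improve the order in this way.

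Section 2 states the assumptions and proves a lemma on splines. Section 3 reduces the error to the problem of extending the jump away from the interface. Section 4 contains the upper bounds and Section 5 the lower bounds.

## 2. Preliminaries

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Q)$. For a polynomial in one variable, $\|\cdot\|$ is a fixed norm of its coefficients. Put $D_t=\partial_t+v\partial_x$ and
$$
U_0=\{w\in W: w_t\in W',\ w(\cdot,0)=0\},\qquad a(w,\varphi)=\langle D_tw,\varphi\rangle+(\kappa w_x,\varphi_x).
$$
By [11, Theorem 3.1 and Corollary 3.2], the optimal state and adjoint form the unique pair $(u,p)\in U_0\times W$ with
$$
a(u,\varphi)+\eta^{-1}(\kappa p_x,\varphi_x)=0,\qquad (u,\phi)-a(\phi,p)=(u_d,\phi) \tag{2.1}
$$
for all $(\varphi,\phi)\in W\times U_0$. Moreover, $p(\cdot,T)=0$, and the optimal control is $\eta^{-1}(\kappa p_x)_x$.

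The first of the following assumptions is in force throughout. The second is needed only for lower bounds.

**(A1)** Each $z\in\{u,p\}$ is continuous, and $z|_{Q_i}$ has an extension $z_i\in C^3(\overline Q)$.

**(A2)** For some $z\in\{u,p\}$, the function $G_z(t):=\gamma''(t)\,\partial_x(z_1-z_2)(\gamma(t),t)$ is not identically zero.

Continuity and (2.1) imply
$$
z_1=z_2,\qquad D_tz_1=D_tz_2,\qquad \kappa_1\partial_xz_1=\kappa_2\partial_xz_2\qquad\text{on }\Gamma^*. \tag{2.2}
$$
The functions $G_z$ are Lipschitz, and $G_u(0)=G_p(T)=0$.

Both assumptions can be met whenever $\kappa_1\ne\kappa_2$ and $\gamma''\not\equiv0$. Put $\xi=x-\gamma(t)$ and $A=-\partial_\xi\kappa\partial_\xi$. Let $F(\xi)$ be $\xi^3/\kappa^2$ times a cutoff of small support that equals one near $0$. Choose $\alpha\in C_0^\infty(0,T)$ with $\alpha\gamma''\not\equiv0$. Then
$$
u=\alpha AF,\qquad p=-\eta(\alpha'F+\alpha AF),\qquad u_d=u+D_tp-Ap
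$$
satisfy (2.1), (A1), and (A2).

We next turn to splines. Let $(t_n)_{n\in\mathbb Z}$ increase from $-\infty$ to $\infty$, and let $d_n\in\{1,\dots,k+1\}$. Denote by $\mathcal S(d)$ the piecewise polynomials of degree at most $k$ that are $C^{d_n-1}$ at $t_n$. We call $t_n$ a *knot* if $d_n\le k$. The *kink* of a piecewise polynomial at $t_n$ is the polynomial on the right minus the polynomial on the left.

We use three classical facts about the B-splines of a given degree and knot sequence [2, 3, 8].

1. Those that do not vanish on a knot interval are linearly independent there.
2. On any interval, a spline has no more sign changes than the coefficients of the B-splines that are active there.
3. Given any $D$ B-splines and fewer than $D$ points, some nontrivial combination is alternately $\ge0$ and $\le0$ on the intervals cut out by the points.

**Lemma 2.1.** *Let $k\ge3$, and suppose that the knots are unbounded above. Let $Y$ be the derivative of an element of $\mathcal S(d)$, with $\int Y\psi=0$ for all compactly supported $\psi\in\mathcal S(d)$.*

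*(a) If $Y$ has compact support, then $Y=0$.*

*(b) If the support of $Y$ is unbounded above, then at every sufficiently large knot $Y^{(d_n-1)}$ jumps, and so does $Y''$ when $d_n=1$.*

*Proof.* List the knots as $(\xi_r)$, repeating $t_n$ exactly $k+1-d_n$ times. Let $N_r$ and $B_r$ be the B-splines of degrees $k-1$ and $k$ whose first knot is $\xi_r$. Write $Y=\sum y_rN_r$. This is valid for large $t$, and everywhere in case (a).

Take $D$ functions $B_r$ with $(y_r,y_{r+1})\ne0$. By fact 1, no nontrivial combination of them vanishes on $\{Y\ne0\}$. Fact 3 and the orthogonality then force $Y$ to change sign at least $D$ times on any interval containing their supports. In case (a), choose all $r$ with $y_r\ne0$. This contradicts fact 2 unless $Y=0$.

For (b), choose all $r\in[r_0,r_1]$ with $(y_r,y_{r+1})\ne0$. By fact 2, the sequence $y_{r_0},\dots,y_{r_1+1}$ has at least $D-2k$ sign changes. Suppose that $D'$ of the chosen pairs satisfy $y_ry_{r+1}\ge0$. A sign change across a run of zeros uses two of these pairs, so there are at most $D-D'/2$ sign changes. Thus $D'\le4k$, independently of $r_1$, and the $y_r$ eventually alternate strictly.

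By the differentiation formula for B-splines, each one-sided limit of $Y^{(d_n-1)}$ at $t_n$ combines $d_n$ consecutive coefficients with alternating weights. The two index ranges differ by one, so the limits have opposite signs. If $d_n=1$, the same formula shows that $Y''(t_n\pm)$ has the sign of $Y(t_n\pm)$. ∎

## 3. Finite element discretization

### 3.1. Space-time interface-fitted method

A *mesh* is a conforming triangulation of $Q$ with two properties. Every triangle has diameter at most $C_0h$ and contains a disc of radius $h/C_0$. For some $0=t_0<\dots<t_N=T$, the chords between consecutive points $(\gamma(t_n),t_n)$ are edges.

These chords form the discrete interface $\Gamma_h^*$, which separates $Q$ into the *sides* $Q_{1,h}$ and $Q_{2,h}$. On side $i$, put $\kappa_h=\kappa_i$ and $\pi z=z_i$. Derivatives are taken separately on each side. Constants may depend on the data, $k$, and $C_0$, and $h$ is always sufficiently small.

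Let $W_h\subset W$ consist of the continuous piecewise polynomials of total degree at most $k$, and let $U_h=W_h\cap U_0$. Define $a_h$ by replacing $\kappa$ with $\kappa_h$. The method finds $(u_h,p_h)\in U_h\times W_h$ with
$$
a_h(u_h,\varphi)+\eta^{-1}(\kappa_h\partial_xp_h,\varphi_x)=0,\qquad (u_h,\phi)-a_h(\phi,p_h)=(u_d,\phi) \tag{3.1}
$$
for all $(\varphi,\phi)\in W_h\times U_h$.

We recall why it is stable; compare [11, Lemma 4.1]. Suppose that $(\xi,\zeta)$ solves (3.1) with right-hand sides bounded by $R\|\varphi_x\|$ and $R\|\phi_x\|$. Testing with $(\zeta,\xi)$ and adding gives $\|\zeta_x\|^2\le CR(\|\zeta_x\|+\|\xi_x\|)$. Testing the first equation with $\xi$ gives $\|\xi_x\|\le C(\|\zeta_x\|+R)$. Therefore
$$
\|\xi_x\|+\|\zeta_x\|\le CR. \tag{3.2}
$$

We study the error
$$
\mathcal E_h:=\|\partial_x(\pi u-u_h)\|+\|\partial_x(\pi p-p_h)\|.
$$
The region between $\Gamma^*$ and $\Gamma_h^*$ has width $O(h^2)$. By (2.2), the functions $z$, $D_tz$, $\kappa z_x$ differ from $\pi z$, $D_t\pi z$, $\kappa_h\partial_x\pi z$ by $O(h^3)$ in $L^2(Q)$. Hence, for $(\varphi,\phi)\in W_h\times U_h$,
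$$
\begin{aligned}
(D_t\pi u,\varphi)+(\kappa_h\partial_x(\pi u+\eta^{-1}\pi p),\varphi_x)&=O(h^3)\|\varphi_x\|,\\
(\pi u-u_d+D_t\pi p,\phi)-(\kappa_h\partial_x\pi p,\phi_x)&=O(h^3)\|\phi_x\|.
\end{aligned}\tag{3.3}
$$

Up to $O(h^3)$, the quantity $\mathcal E_h$ is equivalent to the flux error $\sum_z\|\kappa z_x-\kappa_h\partial_xz_h\|$. It therefore bounds the $W'$-error of the discrete control $\eta^{-1}(\kappa_h\partial_xp_h)_x$. By (3.3), it is also equivalent, up to $O(h^3)$, to the error in [11, Theorem 4.5]. That theorem measures the state in a norm equivalent to
$$
\|w\|_*:=\|w_x\|+\sup_{0\ne\varphi\in W_h}\frac{(w_t,\varphi)}{\|\varphi_x\|}.
$$
We write $\|w\|_\circ$ when the supremum is restricted to $\varphi$ vanishing at $t=0$ and $t=T$.

### 3.2. Reduced error problem

Let $X_h$ be defined like $W_h$, except that its elements may jump across $\Gamma_h^*$. The jump $[w](t)$ is the trace from side 1 minus the trace from side 2. Let $\mathcal L_h$ denote Lagrange interpolation on each side, and put
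$$
\beta_h(t)=\frac{(t-t_n)(t_{n+1}-t)}{2h^2}\qquad\text{for }t_n\le t\le t_{n+1}.
$$

**Lemma 3.1.** *Let $k\ge2$.*

*(a) For $z\in\{u,p\}$, the function $w=h^{-2}(\mathcal L_h\pi z-z_h)\in X_h$ satisfies*
$$
[w]=G_z\beta_h+O(h),\qquad \|w\|_\circ\le C(1+h^{-2}\mathcal E_h).
$$

*(b) Let $w_u,w_p\in X_h$ satisfy $[w_z]=G_z\beta_h+O(h^{1/2})$ and $w_u(\cdot,0)=w_p(\cdot,T)=0$. Then*
$$
\mathcal E_h\le Ch^2(1+\|w_u\|_*+\|w_p\|_*).
$$

*Proof.* The jump $[\pi z]$ vanishes at each $t_n$. Differentiating $(z_1-z_2)(\gamma(t),t)=0$ twice shows that $[\pi z]''=-G_z+O(h)$ between the nodes. Thus
$$
[\pi z]=h^2G_z\beta_h+O(h^3). \tag{3.4}
$$
The interpolation error of $\pi z$ is $O(h^3)$, and its first derivatives are $O(h^2)$. For (a), subtract (3.1) from (3.3), integrate the adjoint term by parts, and use the Poincaré inequality on each side.

For (b), change the nodal values of $w_z$ on one side of $\Gamma_h^*$ so that $z_I=\mathcal L_h\pi z-h^2w_z$ is continuous. This changes $\|w_z\|_*$ by $O(1)$. We have $u_I\in U_h$ and $p_I(\cdot,T)=0$. By (3.3), the pair $(u_h-u_I,p_h-p_I)$ satisfies (3.2) with $R=Ch^2(1+\|w_u\|_*+\|w_p\|_*)$. ∎

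We often use *stretched coordinates*, in which $x$ and $t$ are divided by $h$ and keep their names. Then $\|w_x\|$ is unchanged, while the original $(w_t,\varphi)$ equals $h\int w_t\varphi$.

In these coordinates, let $\varphi$ be a polynomial of degree at most $k$ on a triangle $K$ with barycenter $(x_K,t_K)$. Put $P_K(t)=\varphi(x_K,t)$ and $\epsilon_K=\|\varphi_x\|_{L^2(K)}$. Equivalence of norms gives $|\varphi-P_K|\le C\epsilon_K$ on $K$. If $\varphi$ is continuous across an edge $K\cap K'$, it follows that
$$
|P_K-P_{K'}|\le C(\epsilon_K+\epsilon_{K'})\quad\text{on the time projection of that edge}. \tag{3.5}
$$
Call an edge *steep* if the length of this projection is bounded below by a fixed constant. For steep edges, (3.5) extends to any bounded neighborhood. Interface edges are steep.

For $\varphi\in W_h$, let $|\varphi|_n$ be the maximum of $|\varphi|$ on the triangles that meet $\{t_n\le t\le t_{n+1}\}$. An inverse estimate and integration in $x$ give
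$$
h\sum_n|\varphi|_n^2\le C\|\varphi_x\|^2,\qquad h\sum_n|\varphi|_n\le C\|\varphi_x\|. \tag{3.6}
$$

## 4. Error estimates

We construct the functions required in Lemma 3.1(b), writing $G$ for $G_z$. Let $b$ be the $1$-periodic function with $b(s)=\frac12s(1-s)$ on $[0,1]$. Fix a Lipschitz function $\chi$ with
$$
\chi=1\ \text{ on }(-\infty,\tfrac14],\qquad \chi=0\ \text{ on }[1,\infty),\qquad \int_0^1\chi=0.
$$

### 4.1. General and layered meshes

A mesh is *layered* if $t_n=nh$ and every triangle has all its vertices on two consecutive lines $t=t_n$ and $t=t_{n+1}$. In this case $\beta_h(t)=b(t/h)$.

**Theorem 4.1.** *Let $k\ge2$. Every mesh satisfies $\mathcal E_h\le Ch^{3/2}$. On layered meshes, $\mathcal E_h\le Ch^{7/4}$, and $\mathcal E_h\le Ch^2$ if $k=2$.*

*Proof.* For the first bound, give $w$ the nodal values $G\beta_h$ on side 1 of $\Gamma_h^*$ and zero elsewhere. Then $\|w\|_*\le Ch^{-1/2}$.

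On a layered mesh, choose widths $h\ll\delta_n\le\min\gamma$ and put
$$
F_n(x)=G(t_n)\,\chi\big((\gamma(t_n)-x)/\delta_n\big).
$$
Let $w=\mathcal L_h(F_n(x)b(t/h))$ in the $n$th layer of side 1, and $w=0$ on side 2. Interpolation reproduces $b(t/h)$. Hence $w_x$ and $w_t-h^{-1}F_nb'(t/h)$ are $O(1/\delta_n)$ on side 1, and they are supported in an area $O(h\delta_n)$ of the layer. Using (3.6) to replace the interface by $x=\gamma(t_n)$ in each layer, we obtain
$$
\|w\|_*\le C\Big(\sum_n\frac h{\delta_n}\Big)^{1/2}+\sup_\varphi\frac{|I(\varphi)|}{\|\varphi_x\|},
\qquad
I(\varphi)=\sum_n\int_0^{\gamma(t_n)}\!F_n\int_{t_n}^{t_{n+1}}\frac{b'(t/h)}h\,\varphi\,dt\,dx .
$$
First take $\delta_n=h^{1/2}$. As $F_n$ has mean zero on $(0,\gamma(t_n))$, we have $|I(\varphi)|\le Ch^{-1}h^{3/4}\|\varphi_x\|$. Thus $\|w\|_*\le Ch^{-1/4}$.

Now let $k=2$. Take $\delta_n=c\,s_n^{2/3}$, where $s_n=h\min(n+1,N+1-n)$, so that $\sum h/\delta_n\le C$. Every quadratic polynomial $P$ satisfies
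$$
\int_0^1b'P=-\tfrac1{12}\big(P(1)-P(0)\big).
$$
All edges inside a layer are steep. By (3.5), we may therefore replace the inner integral of $I(\varphi)$ by $-\frac1{12}(\varphi(x,t_{n+1})-\varphi(x,t_n))$, with total error at most $Ch\sum_K\epsilon_K\le C\|\varphi_x\|$.

Let $\tilde F_n=F_n\mathbf 1_{x<\gamma(t_n)}$ for $0\le n<N$, and $\tilde F_{-1}=\tilde F_N=0$. Then $\|\tilde F_n-\tilde F_{n-1}\|_{L^1}\le Chs_n^{-1/3}$ for $0\le n\le N$. Summation by parts and (3.6) give $|I(\varphi)|\le C\|\varphi_x\|$, so $\|w\|_*\le C$. ∎

### 4.2. Corrugated meshes

Let $k\in\{3,4\}$, and put
$$
J=\lceil h^{-1/4}\rceil,\qquad \rho=J^{-1/2},\qquad \ell=\rho^{-5}\asymp h^{-5/8}.
$$
Start from a layered mesh whose vertices on $t=t_n$ are $0$, $1$, and the points $\gamma(t_n)+lh\in[h,1-h]$ with $l\in\mathbb Z$. Let $\vartheta$ be the odd $8$-periodic function equal to $\min(s,1,4-s)$ on $[0,4]$. Define
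$$
\tau_l=\rho\,\vartheta(l/J)+\begin{cases}\rho^2&\text{if $l$ is odd and }|\vartheta(l/J)|=1,\\0&\text{otherwise.}\end{cases}
$$
To *corrugate* line $n$ on side $i$, where $0<n<N$, we move each of its vertices $\gamma(t_n)+lh$ on that side by $h\tau_l$ in time. The interface does not move, and the mesh stays quasi-uniform.

For $k=4$, corrugate all lines on side 2. For $k=3$, corrugate the odd lines on side 1 and the even lines on side 2.

**Theorem 4.2.** *For $k=3,4$, these meshes satisfy $\mathcal E_h\le Ch^{29/16}$.*

*Proof.* We work in stretched coordinates and put $\xi=x-\gamma(ht)/h$.

*Step 1: profiles.* For $k=4$, set
$$
Z_1=b-7b^2,\qquad Z_2=-7b^2,\qquad (c_1,c_2)=(0,7).
$$
For $k=3$, let $\Sigma$ be the $2$-periodic extension of $16|t|^3-15t^2+1$ from $[-1,1]$, and set
$$
Z_1(t)=\tfrac1{12}-\tfrac1{36}\Sigma(t-1),\qquad Z_2(t)=\tfrac1{36}\Sigma(t),\qquad (c_1,c_2)=(-\tfrac89,\tfrac89).
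$$
In both cases $Z_1-Z_2=b$. At a corrugated line, the kink of $Z_i$ is $c_is^3$, where $s=t-n$.

Each $Z_i$ equals $S^{(k)}$ plus a constant, for a periodic function $S\in C^k(\mathbb R)$. For $k=3$, up to a shift and a factor, $S$ is the odd $2$-periodic extension of $t(1-t)^3(3+9t+8t^2)$ from $[0,1]$. For $k=4$, it is a multiple of $b^4$ on side 1. On side 2 it is even and $1$-periodic, and we normalize it by $S(0)=0$. Repeated integration by parts gives, for $P\in\mathbb P_k$,
$$
\int_n^{n+1}Z_i'P=\Lambda_{n+1}(P)-\Lambda_n(P),\qquad \Lambda_n(P)=S^{(k)}(n)P(n)+S^{(k-2)}(n)P''(n). \tag{4.1}
$$
Here $S^{(k-2)}(n)=0$ at the straight interior lines.

*Step 2: adaptation to the mesh.* Put $\omega(s)=s^3-3\rho^2s$ and $g(\xi)=\omega(\rho\vartheta(\xi/J))$. Then $g(0)=0$, $|g|\le2\rho^3$, and $|g'|\le3\rho^5$.

Let $B_i=b$ if $k=4$. If $k=3$, let $B_2(t)=2b(t/2)-\frac18$ and $B_1(t)=B_2(t-1)$. Define
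$$
\hat Z_i=Z_i-c_i\big(3\rho^2B_i+g(\xi)B_i'\big),
$$
using the polynomial pieces from $[n,n+1]$ throughout the $n$th deformed layer.

Across a corrugated line, $\hat Z_i$ jumps by $c_i(\omega(s)-g(\xi))$. This is $O(\rho^5)$, because $\omega'(\pm\rho)=0$. On $\Gamma_h^*$ we have $\hat Z_1-\hat Z_2=(1+3c_2\rho^2)b+O(\rho^5)$. Set
$$
F=\frac{G(ht)\,\chi(|\xi|/\ell)}{1+3c_2\rho^2},\qquad w=\mathcal L_h(F\hat Z_i)\ \text{ on side }i,
$$
taking the value from above on corrugated lines. Since $G_u(0)=G_p(T)=0$, this function is admissible in Lemma 3.1(b).

The region $\mathcal R=\{|\xi|\le2\ell\}$ contains the support of $w$ and has $O(\ell/h)$ triangles. On each of them, the nodal values of $w$ are within $O(1/\ell)$ of a polynomial in $t$. Therefore
$$
w_x=O(1/\ell),\qquad w_t=F\partial_t\hat Z_i+O(1/\ell)\quad\text{in }\mathcal R,\qquad \|w_x\|\le Ch^{-3/16}.
$$
It remains to show that
$$
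\Big|\int w_t\varphi\Big|\le C\Big(\rho^{-3}\sum_{K\subset\mathcal R}\epsilon_K+\sum_n|\varphi|_n+\ell\max_n|\varphi|_n\Big)\qquad\forall\varphi\in W_h. \tag{4.2}
$$
Indeed, by (3.6), $h$ times the right-hand side is at most $C(h^{-3/16}+1+h^{-1/8})\|\varphi_x\|$. We call a term *harmless* if it obeys this bound. The remainder $O(1/\ell)$ is harmless.

For fixed $t$, the piecewise derivative $\partial_t(\hat Z_i-Z_i)$ is $O(\rho^2)$ and $8J$-periodic in $x$. As $\int_0^1\chi=0$, its product with $F$ has integral $O(1)$ in $x$ over side $i$. Subtracting the interface value of $\varphi$ and using $\rho^2\ell=\rho^{-3}$ shows that this term is harmless too. We are left with $\int FZ_i'\varphi$ over side $i$.

*Step 3: kinks of test functions.* Let $P_n(x;\cdot)$ be the polynomial $P_K$ of $\varphi$ on the triangle containing $(x,n+\frac12)$. Put $\Delta(x;s)=(P_n-P_{n-1})(x;n+s)$. At a straight line, (3.5) bounds $|\Delta(x;0)|$ by a sum of nearby $\epsilon_K$.

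Consider one period of a corrugated line, and let $J\bar\epsilon$ be the sum of the $\epsilon_K$ within a bounded distance of it. By (3.5), $\Delta$ varies by at most $C\rho^{-2}\bar\epsilon$ over this period. For each sign, at least $J$ edges project onto $\pm\rho\le s\le\pm\rho+\rho^2$. On one of them $|\Delta|\le C\bar\epsilon$. Markov's inequality then gives, throughout the period,
$$
|\Delta(\pm\rho)|+|\Delta'(\pm\rho)|\le C\rho^{-2}\bar\epsilon,\qquad |\Delta''(\pm\rho)|\le C\rho^{-4}\bar\epsilon .
$$
Since $\Delta'$ is at most cubic, Hermite interpolation and Taylor's formula yield
$$
\max_{|s|\le2\rho}|\Delta|\le C\rho^{-2}\bar\epsilon,\qquad
\Big|\Delta''(0)+\frac{\rho^2}6\Delta^{(4)}\Big|=\frac{|\Delta'(\rho)-\Delta'(-\rho)|}{2\rho}\le C\rho^{-3}\bar\epsilon. \tag{4.3}
$$

*Step 4: summation.* Let $F_n(x)$ equal $F(x,n)$ on side $i$ and zero elsewhere. Then $\int F_n=0$, $\|F_n\|_{L^1}\le C\ell$, and $\|F_n-F_{n-1}\|_{L^1}\le C$.

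For $n<t<n+1$, replace $F$ by $F_n$ and $\varphi$ by $P_n$. The errors are harmless by (3.5) and (4.3). Apply (4.1) and sum by parts in $n$. Up to harmless terms, the result is
$$
-\sum_{0<n<N}\int F_n(x)\,\Lambda_n(P_n-P_{n-1})\,dx .
$$
By (4.3), only the terms $\rho^2\int F_n\Delta^{(4)}dx$ still need an estimate. Because $\int F_n=0$, each is at most $C\rho^2\ell=C\rho^{-3}$ times the variation of $\Delta^{(4)}$ along the line. By (3.5), their sum is harmless. This proves (4.2), and hence $\|w\|_*\le Ch^{-3/16}$. ∎

## 5. Lower bounds

From now on we assume (A2) and fix $z$ with $G=G_z\not\equiv0$. For $k\ge2$, let $w$ be the function in Lemma 3.1(a). Denote its traces on $\Gamma_h^*$ by $Z_i(t)$, and the kink of $Z_i$ at $t_n$ by $\Delta_{i,n}$. In stretched coordinates,
$$
\Delta_{1,n}-\Delta_{2,n}=\tfrac12G(ht_n)(t_{n+1}-t_{n-1})(t-t_n)+O(h) \tag{5.1}
$$
as polynomials in $t-t_n$.

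### 5.1. Elementary bounds

**Proposition 5.1.**

*(a) Every mesh satisfies $\mathcal E_h\ge ch^2$, and $\mathcal E_h\ge ch$ if $k=1$.*

*(b) If $k\ge2$ and all edges at interior interface vertices are steep, then $\mathcal E_h\ge ch^{3/2}$.*

*(c) If $k\ge3$ and the mesh is layered, then $\mathcal E_h\ge ch^{7/4}$.*

*Proof.* (a) Integration in $x$ gives $\|[\pi z]\|_{L^2(0,T)}\le\mathcal E_h$, and (3.4) applies. For $k=1$, the function $\partial_xz_h$ is piecewise constant. The function $\partial_xz_i$ is not constant, since it vanishes at one end of the time interval but not along all of $\Gamma^*$. Taylor expansion on a disc where its gradient is nonzero gives the bound $ch$.

(b) By (3.5), $\|\Delta_{i,n}\|$ is bounded by a multiple of the sum of the $\epsilon_K$ of $w$ around the vertex. Squaring and summing (5.1) gives $\|w_x\|^2\ge c/h$.

(c) Use the original coordinates, and fix $\chi_0\in C_0^\infty(0,1)$ with integral one. In layer $n$, let
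$$
\Phi=\pm G(t_n)\,\chi_0\big(h^{-1/2}|x-\gamma(t_n)|\big)\,(bb')(t/h),
$$
with the plus sign on side 1. Put $\varphi=\mathcal L_h\Phi$. As $bb'$ is continuous and piecewise cubic, $\varphi_x$ and $(\varphi-\Phi)_t$ are $O(h^{-1/2})$ on a strip of width $O(h^{1/2})$. Thus $\|\varphi_x\|\le Ch^{-1/4}$. Integrating by parts and replacing $w$ by its traces gives
$$
(w_t,\varphi)=h^{-1/2}\Big(\int_0^TG^2\int_0^1b\,b'^2+o(1)\Big)+O(h^{-1/4}\|w_x\|).
$$
Hence $\|w\|_\circ\ge ch^{-1/4}$. ∎

### 5.2. Localization

Let $k\ge3$. Put
$$
(\sigma,\ell)=(\tfrac{29}{16},\,h^{-5/8})\ \text{ if }k=3,4,\qquad (\sigma,\ell)=(\tfrac74,\,h^{-1/2})\ \text{ if }k\ge5 .
$$
Suppose that along some sequence of meshes with $h\to0$,
$$
\mathcal E_h=o\big(h^\sigma|\log h|^{-1/2}\big). \tag{5.2}
$$
We derive consequences of (5.2) here and in Section 5.3, and refute it in Theorem 5.5. We use stretched coordinates and pass to subsequences freely.

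By Lemma 3.1(a), $\|w\|_\circ^2=o(1/(h\ell|\log h|))$. Let $L\to\infty$ sufficiently slowly. Divide a time interval on which $|G|\ge c$ into horizontal strips, each with $2L\lceil\log_2\ell+2\rceil$ interface edges. The squared dual norms over disjoint strips add up to at most the global squared dual norm. Hence one strip satisfies
$$
\|w_x\|_{L^2(\mathrm{strip})}^2=o(1/\ell),\qquad h\Big|\int w_t\varphi\Big|\le o(\ell^{-1/2})\|\varphi_x\| \tag{5.3}
$$
for all $\varphi\in W_h$ supported in it.

Put $M_n=1+\max_i\|Z_i'\|_{L^\infty(t_n,t_{n+1})}$. The function $w$ vanishes on the lateral boundary, at distance at most $1/h\le\ell^2$. So (5.3) and an inverse estimate give $M_n=o(\ell^{1/2})$ in the strip.

Start at the middle index. As long as it is possible, move by at most $L$ to an index where $M_n$ more than doubles. This process stops within $\log_2\ell$ moves. Renumber the final index as $0$, move its interface vertex to the origin, and put $M=M_0$. Then
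$$
M_n\le2M\quad(|n|\le L),\qquad M=o(\ell^{1/2}).
$$

We may assume that $M$ converges in $[1,\infty]$, that $t_n\to\bar t_n$ for each $n\in\mathbb Z$, and that the polynomial pieces of $Z_i'/M$ converge. Call the limit $Y_i$. We may also assume that $Z_1-Z_2\to\bar G\bar\beta$, where $\bar G\ne0$ is constant and $\bar\beta=\frac12(t-\bar t_n)(\bar t_{n+1}-t)$ on $[\bar t_n,\bar t_{n+1}]$. By (5.1),
$$
\Delta_{1,n}-\Delta_{2,n}\to c_n(t-\bar t_n),\qquad c_n\ne0. \tag{5.4}
$$
Let $j_{i,n}\ge1$ be the order of the zero of $\lim\Delta_{i,n}/M$ at $\bar t_n$. We set $j_{i,n}=k+1$ if this limit vanishes.

Below, $n$ is fixed as $h\to0$, and constants may depend on it. For triangles $K$ on side $i$ with $|x|\le2\ell$ and bounded $t$, integration of (5.3) in $x$ gives, uniformly,
$$
\|w-Z_i\|_{L^2(K)}=o(1),\qquad |w_t|\le CM\ \text{ on }K. \tag{5.5}
$$

### 5.3. Test functions on arbitrary meshes

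A kink in the trace forces the mesh to contain a long, almost horizontal line.

**Lemma 5.2.** *Suppose that $\|\Delta_{i,n}\|\ge c>0$. Then side $i$ contains a path of edges that is a graph over $x$ and runs from the $n$th interface vertex until it reaches $|x|\ge\ell$. Its vertices $(x_r,\tau_r)$ satisfy $\tau_r=t_n+o(1)$ uniformly in $r$.*

*Let $I_r$ be the interval between $\tau_{r-1}$ and $\tau_r$. There are $\Delta_r\in\mathbb P_k$ with $\Delta_0=\Delta_{i,n}$ such that*
$$
\varepsilon_r:=\|\Delta_r-\Delta_{r-1}\|+\max_{I_r}|\Delta_r|\quad\text{satisfies}\quad\sum_r\varepsilon_r^2=o(1/\ell),\qquad\sum_r\varepsilon_r=o(1).
$$

*Proof.* Suppose that a triangle extends a fixed distance both above and below the level $t_n$. By (5.5), the polynomial $w|_K$ is within $o(1)$ of both adjacent pieces of $Z_i$. This contradicts $\|\Delta_{i,n}\|\ge c$. Up to $o(1)$, each triangle therefore lies above or below that level. An edge separating an upper triangle from a lower one lies within $o(1)$ of the level, so it has slope $o(1)$.

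By the minimum angle condition, a vertex has at most one such edge to its left and one to its right. Their number is even at an interior vertex. On side $i$ of the $n$th interface vertex, it is odd. This yields the path, and all other edges at its vertices on side $i$ are steep.

Let $\Delta_r$ be the difference of the polynomials $P_K$ of $w$ above and below the $r$th edge. Apply (3.5) on this edge and around its initial vertex, and then use (5.3). The last bound follows because the path has $O(\ell)$ edges. ∎

A *carrier* of degree $d\le k$ on this path is a sequence of real monic polynomials $q_r$ of degree $d$ that converge to $(t-\bar t_n)^d$ as $h\to0$, uniformly in $r$. Its *cost* is
$$
\sum_r\Big(\|q_r-q_{r-1}\|+\max_{I_r}|q_r|\Big)^2 .
$$
Multiplication by $t-t_n$ raises the degree and increases the cost by at most a constant factor. Carriers allow us to realize splines as discrete test functions.

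**Lemma 5.3.** *Let $\lambda\to\infty$ with $\lambda\le\ell$, and cut the paths at $|x|=\lambda$. Suppose that at each knot $\bar t_n$ of $\mathcal S(d)$, side $i$ has a carrier of degree $d_n$ with*
$$
\lambda^{-1}+\mathrm{cost}=O(h^2M^2\lambda^2\ell). \tag{5.6}
$$
*Then $\int Y_i\psi=0$ for every compactly supported $\psi\in\mathcal S(d)$.*

For $\lambda=\ell$, condition (5.6) allows a cost $O(1/\ell)$ if $k\ge5$, and $O(\ell^{-1/5})$ if $k=3,4$.

*Proof.* Let $\psi\ne0$. At the knots in its support, its kinks are $(t-\bar t_n)^{d_n}\bar R_n$, and they sum to zero. These knots satisfy $\sum(k+1-d_n)\ge k+2$. Consequently the map
$$
\prod_n\mathbb P_{k-d_n}\to\mathbb P_k,\qquad (R_n)\mapsto\sum_nq_nR_n,
$$
is onto when $q_n=(t-\bar t_n)^{d_n}$. Indeed, a functional annihilating its range would send $(t-y)^k$ to a polynomial in $y$ with more than $k$ zeros. For nearby $q=(q_n)$, the orthogonal projection $R(q)$ of $(\bar R_n)$ onto the kernel therefore depends smoothly on $q$.

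Interpolate each carrier linearly in $x$ to obtain $q_n(x)$. With $\chi_0$ as in Proposition 5.1, define on side $i$
$$
\Phi=\chi_0(|x|/\lambda)\sum_nq_n(x)\,R_n(q(x))\,\mathbf 1_{\{\text{above path }n\}} .
$$
This function vanishes below the first path and above the last. Let $\varphi\in W_h$ be its interpolant, taking values from above on the paths.

On each triangle, the nodal values of $\varphi$ differ from a polynomial in $t$ by at most $C/\lambda$ plus a multiple of the nearby terms $\|q_r-q_{r-1}\|+\max_{I_r}|q_r|$. Hence
$$
\|\varphi_x\|^2\le C\Big(\lambda^{-1}+\sum\mathrm{cost}\Big),\qquad \varphi=\chi_0(|x|/\lambda)\psi(t)+o(1)\ \text{ uniformly}.
$$
By (5.5) and integration by parts, $(M\lambda)^{-1}\int w_t\varphi\to\int Y_i\psi$. By (5.3) and (5.6), the same quantity tends to zero. ∎

The next lemma supplies the carriers. Part (b) produces the exponent $29/16$. Parts (c) and (d) deal with traces that are much larger than their difference. If $M\to\infty$, then (5.4) gives $j_{1,n}=j_{2,n}$, which we denote by $j_n$.

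**Lemma 5.4.**

*(a) If $j_{i,n}\le k$, side $i$ has a carrier of degree $j_{i,n}$ and cost $o(1/\ell)$. It satisfies $q_0(t_n)=0$ and $\|q_r-q_0\|+\max_{I_r}|q_r|=o(1/M)$ uniformly.*

*(b) If $j_{i,n}=3$, side $i$ has a carrier of degree $2$ and cost $O(\ell^{-1/5})$.*

*(c) If $M\to\infty$ and $j_n\ge3$, at least one side has a carrier of degree $j_n-1$ and cost $o(1/\ell)$.*

*(d) Let $M\to\infty$ and $k\in\{3,4\}$. There is a length $\lambda$, independent of $n$, for which the carriers in (a) satisfy (5.6) and, whenever $j_n=2$, so does a carrier of degree $1$ on at least one side.*

*Proof.* Write $a_r=|I_r|$. We use the fact that a factorization into two coprime polynomials, one of them monic, depends smoothly on the product. This follows from the inverse function theorem.

(a) Factor $\Delta_r/M=q_rU_r$, where $q_r$ is monic of degree $j_{i,n}$ and $|U_r|\ge c$ near $\bar t_n$. Then $\|q_r-q_{r-1}\|+\max_{I_r}|q_r|\le C\varepsilon_r/M$. Also $q_0(t_n)=0$, since $Z_i$ is continuous.

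(b) Let $\omega_r$ be the cubic carrier from (a), and let $\mu_r$ be the mean of its roots. Put $\rho=\ell^{-1/5}$. Define $F(y)=(y/2)^{1/3}$ for $|y|\ge2\rho^3$ and $F(y)=y/(2\rho^2)$ otherwise. This function has Lipschitz constant at most $\rho^{-2}$. Set
$$
\nu_r=\mu_r+F(\omega_r(\mu_r)),\qquad q_r(t)=(t-\nu_r)^2-(\tau_r-\nu_r)^2 .
$$
With $s=\tau_r-\mu_r$, Markov's inequality on $I_r$ and Taylor's formula give
$$
a_r|\omega_r'(\tau_r)|+a_r^2|s|+a_r^3\le C\varepsilon_r,\qquad \omega_r(\mu_r)=2s^3-s\,\omega_r'(\tau_r)+O(\varepsilon_r).
$$
Since $|F(2s^3)-s|\le|s|\mathbf 1_{|s|\le\rho}$, it follows that
$$
a_r|\tau_r-\nu_r|\le C\big(\rho^{-2}\varepsilon_r+(\rho\varepsilon_r)^{1/2}\big).
$$
We also have $a_r^2\le C\varepsilon_r^{2/3}$ and $|\nu_r-\nu_{r-1}|\le C\rho^{-2}\varepsilon_r$. Using $q_{r-1}(\tau_{r-1})=0$ and Young's inequality, we obtain
$$
\|q_r-q_{r-1}\|+\max_{I_r}|q_r|\le C(\rho^3+\rho^{-2}\varepsilon_r).
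$$
The cost is at most $C(\ell\rho^6+\rho^{-4}\ell^{-1})\le C\ell^{-1/5}$.

(c) Suppose first that $j_n=k+1$. By (5.4), one side has $\|\Delta_{i,n}\|\ge c$. Factoring $\Delta_r/\|\Delta_{i,n}\|$ as in (a) gives a carrier of degree at most $k$ and cost $o(1/\ell)$.

Now let $3\le j_n\le k$, and put $m=j_n-1\ge2$. On either side, factor $\Delta_r'/M=g_rU_r$, with $g_r$ monic of degree $m$ and $|U_r|\ge c$ near $\bar t_n$. Let $\mu$ be the mean and $\rho$ the diameter of the complex roots of $g_0$.

On at least one side, $M\rho^m\ge c$. Indeed, suppose that $M\rho^m\to0$ on side 1. Then $\Delta_{1,n}'(\mu+M^{-1/m}s)\to Cs^m$ with $C\ne0$. By (5.4), the corresponding limit on side 2 is $Cs^m-c_n$, whose roots are distinct.

On such a side, put $\hat g_r(s)=\rho^{-m}g_r(\mu+\rho s)$ and $s_r=(\tau_r-\mu)/\rho$. Lemma 5.2 and Markov's inequality give
$$
\|\hat g_r-\hat g_{r-1}\|+a_r\max_{(I_r-\mu)/\rho}|\hat g_r|\le C\varepsilon_r. \tag{5.7}
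$$
Thus $\hat g_r$ converges, uniformly in $r$, to a polynomial $\hat g$ with at least two distinct roots. Also $|s_r-s_{r-1}|^{m+1}\le C\varepsilon_r/\rho\to0$, because $\rho\ge cM^{-1/2}$. If $\hat g$ has no real root, then $a_r\le C\varepsilon_r$, and we raise the degree of the carrier $t-\tau_r$.

Otherwise let $s_*$ be a real root. Factor $\hat g_r=A_rB_r$ into nonconstant real monic polynomials, where $A_r$ contains the roots tending to $s_*$. Multiply each factor by a power of $s$ to obtain $\tilde A_r$ and $\tilde B_r$ of degree $m-1$. Let $\Theta$ be a Lipschitz cutoff that equals one near $s_*$ and whose compact support contains no other root of $\hat g$. Put
$$
H_r=\Theta(s_r)\tilde A_r+(1-\Theta(s_r))\tilde B_r,\qquad
q_r(t)=m\int_{\tau_r}^t\rho^{m-1}H_r\Big(\frac{y-\mu}\rho\Big)dy .
$$
Between $s_{r-1}$ and $s_r$ we have $|H_r|\le C|\hat g_r|$, so (5.7) gives $\max_{I_r}|q_r|\le C\varepsilon_r$. The cutoff varies only where $|\hat g_r|\ge c$, and there $a_r\le C\varepsilon_r$. Hence $\|H_r-H_{r-1}\|\le C\varepsilon_r/\rho$. This difference has degree at most $m-2$, so the rescaling gains a factor $\rho$. We conclude that $\|q_r-q_{r-1}\|\le C\varepsilon_r$.

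(d) Here $h^2=\ell^{-16/5}$. By (5.4), choose a side with $|\Delta_{i,n}'(t_n)|\ge c$. We use the carrier $t-\tau_r$, whose cost is at most $C\sum a_r^2$.

If $M\ge\ell^{1/5}$, take $\lambda=\ell$. The quadratic carrier from (a) gives $a_r^2\le C\varepsilon_r$. The cost is therefore $o(1)$, while $h^2M^2\ell^3\ge1$.

If $M<\ell^{1/5}$, take $\lambda=\ell/M^2$. On the shortened path, $\sum\varepsilon_r=o(1/M)$. Thus $\Delta_{i,n}=o(1/M)$ on the time projection of the path, which is an interval containing $t_n$. Since $|\Delta_{i,n}'(t_n)|\ge c$ and $|\Delta_{i,n}''|\le CM$, this interval has length $o(1/M)$. Hence $|\Delta_r'|\ge c/2$ on it, and $a_r\le C\varepsilon_r$. The cost is $o(1/\ell)$, and (5.6) follows from $h^2M^2\lambda^3\ell=\ell^{4/5}M^{-4}\ge1$. ∎

### 5.4. The order barrier

**Theorem 5.5.** *Assume (A1) and (A2), and let $k\ge3$. There are $c,h_0>0$, depending only on the data, $k$, and $C_0$, such that every mesh with $h<h_0$ satisfies*
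$$
\mathcal E_h\ \ge\ \frac{c}{\sqrt{|\log h|}}\begin{cases}h^{29/16}&\text{if }k=3,4,\\ h^{7/4}&\text{if }k\ge5.\end{cases}
$$

*Proof.* Otherwise (5.2) holds along a sequence. Put
$$
(d_*,H)=\big(2,\ (1-s)^2\big)\ \text{ if }k=3,4,\qquad (d_*,H)=\big(3,\ (1-s)^3(1+3s)\big)\ \text{ if }k\ge5 .
$$
For any $n$, define $\psi(t)=(t-\bar t_n)H\big((t-\bar t_n)/(\bar t_{n\pm1}-\bar t_n)\big)$ between $\bar t_n$ and $\bar t_{n\pm1}$, and $\psi=0$ elsewhere. This is a $C^{d_*-1}$ spline of degree at most $k$ with three knots. The integral $\int_0^1(1-2s)sH(s)\,ds$ equals $\frac1{60}$ or $\frac1{42}$, so
$$
\int\bar\beta'\psi>0. \tag{5.8}
$$
We show that, for a suitable $n$, both sides admit $\psi$ as a test function.

*Case 1: $M$ is bounded.* By Lemmas 5.3 and 5.4(a), each $Y_i$ has the orthogonality in Lemma 2.1 with $d_n=j_{i,n}$. For large $n$, the equality $j_{i,n}=1$ therefore implies that $Y_i''$ jumps at $\bar t_n$. This is vacuous if the knots of that side are bounded above.

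By (5.4), at each node $j_{i,n}=1$ on at least one side. Since $Y_1-Y_2$ is piecewise linear, both $Y_1''$ and $Y_2''$ jump at every large node. Thus $j_{1,n},j_{2,n}\le3$ for large $n$.

Lemma 5.4(a) and (b) now give carriers of degree $d_*$ at three consecutive nodes, on both sides, that satisfy (5.6) with $\lambda=\ell$. Lemma 5.3 yields $\int(Y_1-Y_2)\psi=0$, contrary to (5.8).

*Case 2: $M\to\infty$.* Now $Y_1=Y_2=:Y\ne0$. Take $d_n=j_n$ on each side, except that $d_n=j_n-1$ on the side provided by Lemma 5.4(c) when $j_n\ge3$. Every node is then a knot for at least one side. By Lemmas 5.3 and 2.1(a), the support of $Y$ is unbounded. After reflecting $t$ if necessary, it is unbounded above.

If $d_n<j_n$, then $Y^{(d_n-1)}$ does not jump at $\bar t_n$. Lemma 2.1(b) therefore shows that $j_n\le2$ for large $n$. For $k=3,4$, repeating the argument with Lemma 5.4(d) gives $j_n=1$ for large $n$. In either case, $2j_n-1\le d_*$ at three consecutive nodes.

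At each of these nodes, let $q^{(i)}_r$ be the carriers from Lemma 5.4(a). Both $q_0^{(1)}$ and $q_0^{(2)}$ vanish at $t_n$. Hence
$$
q_n^*=q_0^{(1)}q_0^{(2)}(t-t_n)^{d_*-2j_n}
$$
is a polynomial of degree $d_*$ that is divisible by each of them. The carriers $q^{(i)}_rq_n^*/q_0^{(i)}$ have cost $o(1/\ell)$ and equal $q_n^*+o(1/M)$.

Apply the construction of Lemma 5.3 to these carriers and $\psi$, with $\lambda=\ell$, to obtain $\varphi_1$ and $\varphi_2$. Let $\psi_h$ be the continuous, compactly supported spline with kinks $q_n^*R_n(q^*)$ at the three nodes. It is the same for both sides, and it converges to $\psi$.

We have $q_n^*=o(1/M)$ on the time projections of the paths, and $1/\ell=o(1/M)$. Therefore $\varphi_i=\chi_0(|x|/\ell)\psi_h+o(1/M)$ uniformly on side $i$. By (5.5),
$$
\ell^{-1}\int w_t\varphi_i=-\int Z_i\psi_h'+o(1).
$$
By (5.3), the left-hand side is $o(h^{-1}\ell^{-2})=o(1)$. Subtracting the two identities gives $\int\bar\beta\psi'=0$, again contrary to (5.8). ∎

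For $k=1$, [11, Theorem 4.5] gives $\mathcal E_h\le Ch$ under (A1). Together with Theorems 4.1, 4.2, and 5.5 and Proposition 5.1, this determines the best order for every degree.

**Corollary 5.6.** *Assume (A1) and (A2). The largest $\sigma$ for which $\mathcal E_h=O(h^\sigma)$ along some sequence of quasi-uniform fitted meshes with $h\to0$ is*
$$
1\ \ (k=1),\qquad 2\ \ (k=2),\qquad \tfrac{29}{16}\ \ (k=3,4),\qquad \tfrac74\ \ (k\ge5).
$$

We do not know whether the logarithm in Theorem 5.5 can be removed. Graded or anisotropic meshes and curved elements are not covered.

**Remark 5.7.** In two space dimensions, let $k\ge2$ and let the solution be piecewise $C^3$. Suppose that at some point the spatial curvature of the interface and the jump of $\partial_{\mathbf n}z$ are both nonzero. On a nearby interface face of a quasi-uniform fitted mesh, let $\mathbf e$ be a horizontal unit tangent.

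Then $\partial_{\mathbf e}^2z_h$ does not jump across the face, whereas $|\partial_{\mathbf e}^2(z_1-z_2)|\ge c$. An inverse estimate for $\mathcal L_hz_i-z_h$ gives a squared gradient error of at least $ch^5$ on the two adjacent tetrahedra. There are at least $ch^{-2}$ such faces, so the error is at least $ch^{3/2}$. This is the classical barrier of [15, 16].
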